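\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem,microtype}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[hidelinks]{hyperref}
\tikzset{
  olde/.style={-{Stealth[length=1.8mm]},thick,blue!55!black},
  newe/.style={-{Stealth[length=1.8mm]},thick,orange!80!black,dashed},
  fixe/.style={-{Stealth[length=1.8mm]},thick,black!55},
  rt/.style={circle,draw,minimum size=6.5mm,inner sep=1pt,font=\small},
  sw/.style={rectangle,draw,minimum size=6.5mm,inner sep=1pt,font=\small},
  lab/.style={font=\small}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\oo}{^{\mathrm{old}}}
\newcommand{\nn}{^{\mathrm{new}}}
\setlist{topsep=4pt,itemsep=3pt,parsep=0pt,leftmargin=*}

\title{Two-Round Loop-Free Updates on Planar Networks\\
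Are Hard at Degree Four and Easy at Degree Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network that moves from one routing tree to another in asynchronous
rounds should have no forwarding loop in any intermediate state. Foerster
recently proved that it is NP-complete to decide whether such a strongly
loop-free update can finish in two rounds. We determine how far this
hardness extends to planar networks and to small degrees. Two rounds
remain NP-complete on planar networks of maximum degree four, and even on
square grids. For every fixed $k\ge3$, the $k$-round problem is NP-complete
on planar networks of maximum degree three. Both results hold when a safe
schedule with one more round is supplied, and both use some routers whose
rule does not change. The remaining planar case is easy: at maximum degree
three, two rounds can be decided in linear time. There the tests for the
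first and the second round can be regrouped, by the orientation of cycles,
into two tests on disjoint sets of routers.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider a network in which every router exchanges an old next hop for
a new one. The old rules form a tree toward a destination, and so do the
new rules. A controller issues the exchanges in rounds and has no control
over their order within a round. Its schedule is \emph{safe}, or strongly
loop-free, if no order creates a forwarding cycle. On which topologies is
it hard to find a short safe schedule?

For a pair of source--destination paths, two rounds can be tested in
polynomial time~\cite{FLMS18,LMS15}. For trees, three rounds are
NP-complete~\cite{FW16}, and Foerster~\cite{Foerster26} recently showed
the same for two rounds, even with a safe three-round schedule as part of
the input. The networks in his reduction have unbounded degree, which he
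lists as a limitation. They also contain the incidence graph of an
arbitrary 3-SAT formula as a minor. We know of no earlier classification
of the problem on planar networks.

The \emph{network} of an instance is the simple undirected graph formed by
the links that at least one tree uses. The degree of a router is its
number of neighbors. As in~\cite{Foerster26}, the old and new rule of a
router may coincide. Our lower bound covers every number of rounds from
two on.

\begin{theorem}\label{thm:hard}
Fix $k\ge2$. Put $\Delta_k=4$ if $k=2$, and $\Delta_k=3$ if $k\ge3$.
Deciding whether two routing trees admit a safe schedule with at most $k$
rounds is NP-complete on planar networks of maximum degree $\Delta_k$.
This holds even when a safe schedule with $k+1$ rounds is supplied.
\end{theorem}

Unless $\mathrm P=\mathrm{NP}$, the exception at $k=2$ cannot be removed.

\begin{theorem}\label{thm:easy}
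Suppose that the network is planar and has $n$ routers, of which $b$ both
change their rule and have degree at least four. In time $O(2^b n)$ one can
find a safe two-round schedule or determine that none exists. In
particular, two rounds can be decided in linear time on planar networks of
maximum degree three.
\end{theorem}

With two short observations, these theorems classify the problem for every
number of rounds and every degree bound, with or without planarity
(Table~\ref{tab:class}). For example, two rounds are NP-complete on square
grids and take linear time on hexagonal grids.

\begin{table}[htbp]
\centering
\caption{Deciding whether $k$ rounds suffice. One round is always an
acyclicity test.}
\label{tab:class}
\begin{tabular}{@{}llll@{}}
\toprule
Networks & Degree bound & $k=2$ & Each fixed $k\ge3$\\
\midrule
All & $2$ & linear time & linear time\\
Planar & $3$ & linear time & NP-complete\\
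Planar & $4$ or more & NP-complete & NP-complete\\
All & $3$ or more & NP-complete & NP-complete\\
\bottomrule
\end{tabular}
\end{table}

The obstacle to a planar reduction is the destination. Every gadget needs
routes to it, and these routes must pass through the wires that carry
truth values. We let them enter a wire at a place from which they cannot
travel along it in any round. The algorithm has a geometric source as
well. A cycle in the plane encloses a disk, and only a router that sends
traffic out of this disk can help to remove the loop.

Section~\ref{sec:model} fixes the model.
Sections~\ref{sec:hard} and~\ref{sec:easy} prove the two theorems.
Section~\ref{sec:cons} completes the table, treats grids and
approximation, and discusses related work.

\section{Model and Cycle Test}\label{sec:model}

We use the model of~\cite{FW16,Foerster26}.

\paragraph{Rules and networks.}
Let $V$ be the set of routers, $d\in V$ the destination, and
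$U=V\setminus\{d\}\neq\varnothing$. Each $v\in U$ has an \emph{old edge}
$(v,f_0(v))$ and a \emph{new edge} $(v,f_1(v))$. The old edges form a
spanning tree directed toward $d$, and so do the new edges. A router in $U$
is \emph{fixed} if its two edges coincide, and \emph{changing} otherwise.
The \emph{update graph} $H$ is the union of the two trees; a fixed router
has a single outgoing edge in it. The network is the simple undirected
graph underlying $H$. A link used in both directions therefore counts once
toward the degree.

\paragraph{Schedules.}
An $r$-round schedule is a map $t:U\to\{1,\ldots,r\}$. During round $j$, a
router $v$ uses its new edge if $t(v)<j$, its old edge if $t(v)>j$, and
either of them if $t(v)=j$. The schedule is safe if all resulting
forwarding graphs are acyclic. The \emph{union} of round $j$ is the
spanning subgraph $G_j$ of $H$ with edge set
\[
 \{(v,f_0(v)):t(v)\ge j\}\ \cup\ \{(v,f_1(v)):t(v)\le j\}.
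\]

\begin{lemma}[Union criterion {\cite[Lemma~2.1]{Foerster26}}]\label{lem:union}
An $r$-round schedule is safe if and only if $G_1,\ldots,G_r$ are acyclic.
\end{lemma}

\paragraph{One inequality per cycle.}
All cycles below are simple and directed. For a cycle $C$ of $H$, let
$O(C)$ be the set of changing routers whose old edge lies on $C$. Define
$N(C)$ in the same way for new edges. Then $C$ lies in $G_j$ exactly when
$t(v)\le j\le t(u)$ for all $v\in N(C)$ and $u\in O(C)$. Hence $C$ lies in
no union if and only if both sets are nonempty and
\begin{equation}\label{eq:break}
 \min_{u\in O(C)}t(u)\ <\ \max_{v\in N(C)}t(v).
\end{equation}
In this case we say that $t$ \emph{breaks} $C$.

\paragraph{Inserting fixed routers.}
Take some edges of $H$ that enter the same router $v$, and redirect them to
a new fixed router with successor $v$. The edge of the new router lies in
every union. Thus each union is acyclic afterward exactly when it was
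acyclic before. We call this operation \emph{subdividing} when applied to
one edge, and \emph{merging} when applied to two. Merging preserves a plane
drawing if the two edges are consecutive around $v$.

\section{NP-Completeness on Planar Networks}\label{sec:hard}

We reduce from the following NP-complete form of planar
satisfiability~\cite{DJPSY94}. The formula $\varphi$ is nonempty, and its
variable--clause incidence graph is planar. Every clause has two or three
distinct variables. Every variable occurs exactly twice positively and
once negatively.

This form arises from Planar 3-SAT~\cite{Lichtenstein82} with linear
growth. First eliminate repeated literals, tautologies, unit clauses and
pure literals. If this decides the formula, continue with a fixed formula
that has the same answer. Then give each occurrence its own variable, and
join the copies of each variable by a cycle of implications in their planar
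order. Finally, negate variables where necessary.

Fix $k\ge2$. We construct an instance with $O(k|\varphi|)$ routers whose
optimum is $k$ if $\varphi$ is satisfiable, and $k+1$ otherwise.

\subsection{Proof Overview}

\paragraph{Storing a bit.}
A \emph{switch} is a path of $k-1$ routers that must update one after
another. With $k$ rounds it can stay idle in the first round or in the
last, but not in both. Its two ends lie on different cycles, called
\emph{rings}. For $k=2$ these ends are one router, of degree four. For
$k\ge3$ they are two routers of degree three.

\paragraph{Checking the formula.}
Every clause is a ring that requires one of its switches to finish before
round $k$. A \emph{wire} of five rings passes this requirement to a
variable gadget. The gadget cannot meet requirements of both signs.

\paragraph{Reaching the destination.}
Some rules belong to no ring or switch and must lead toward $d$. We collect
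them face by face and send them through a wire into a face nearer to $d$.
The directions of the rings keep this traffic in the middle of the wire.

\subsection{Construction of the Two Routing Trees}\label{sec:construction}

\paragraph{Chains and rings.}
A \emph{chain} $s$ of length $\ell\ge1$ consists of routers
$u_1,\ldots,u_\ell$ with
\[
 f_0(u_i)=u_{i+1},\qquad f_1(u_{i+1})=u_i\qquad(1\le i<\ell).
\]
Two rules remain open. The \emph{new end} $s\nn$ is $u_1$ with its new
rule, and the \emph{old end} $s\oo$ is $u_\ell$ with its old rule. A
\emph{switch} is a chain of length $k-1$. A single router is a chain of
length one and also has two ends.

A \emph{ring} is given by a cyclic list of ends. The open rule of each end
points to the router of the next end, so a ring is a cycle of $H$. An open
rule that is used in no ring is an \emph{exit}. Its target will be chosen
after the drawing is fixed.

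\paragraph{Variables.}
Each variable gadget has three chains called \emph{terminals}: $x$ and $y$
for the positive occurrences, and $z$ for the negative one. The gadget uses
their old ends and leaves their new ends to the wires
(Figure~\ref{fig:var}).

For $k=2$, take single routers $x,y,z,w,a$ and the rings
\[
 Q_1=(z\oo,w\nn,y\oo),\qquad Q_2=(z\oo,w\oo,x\oo,a\nn).
\]
They share the old edge $z\to w$. The only exit is $a\oo$.

For $k\ge3$, take single routers $x,z,w,a$, switches $y,p,q$, and the rings
\[
 P_1=(z\oo,p\nn,w\oo),\qquad P_2=(w\nn,q\nn,x\oo),\qquad
 P_3=(q\oo,y\oo,a\nn).
\]
The exits are $p\oo$ and $a\oo$.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}
 \node[lab] at (1.6,2.4) {$k=2$};
 \node[rt] (a) at (0,0) {$a$};
 \node[rt,fill=black!10] (x) at (0,1.5) {$x$};
 \node[rt,fill=black!10] (z) at (1.7,0) {$z$};
 \node[rt] (w) at (1.7,1.5) {$w$};
 \node[rt,fill=black!10] (y) at (3.2,.75) {$y$};
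 \draw[olde] (z)--(w); \draw[olde] (w)--(x); \draw[olde] (x)--(a);
 \draw[newe] (a)--(z); \draw[newe] (w)--(y); \draw[olde] (y)--(z);
 \begin{scope}[xshift=6cm]
 \node[lab] at (3,2.4) {$k\ge3$};
 \node[rt,fill=black!10] (zz) at (0,0) {$z$};
 \node[sw] (p) at (1,1.5) {$p$};
 \node[rt] (ww) at (2,0) {$w$};
 \node[rt,fill=black!10] (xx) at (3,1.5) {$x$};
 \node[sw] (q) at (4,0) {$q$};
 \node[rt] (aa) at (5,1.5) {$a$};
 \node[sw,fill=black!10] (yy) at (6,0) {$y$};
 \draw[olde] (zz)--(p); \draw[newe] (p)--(ww); \draw[olde] (ww)--(zz);
 \draw[newe] (ww)--(q); \draw[newe] (q)--(xx); \draw[olde] (xx)--(ww);
 \draw[olde] (q)--(yy); \draw[olde] (yy)--(aa); \draw[newe] (aa)--(q);
 \end{scope}
\end{tikzpicture}
\caption{The variable gadgets, without their exits. Old edges are solid,
new edges are dashed, and terminals are shaded. A square stands for a
whole switch.}
\label{fig:var}
\end{figure}

\paragraph{Wires.}
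Each occurrence has a wire. Let $s_0$ be its terminal. Add switches
$s_1,\ldots,s_5$, single routers $c_1,\ldots,c_5$ called \emph{closers},
and the rings
\[
\begin{aligned}
 R_1&=(s_0\nn,s_1\nn,c_1\oo), & R_2&=(s_1\oo,s_2\oo,c_2\nn), &
 R_3&=(s_2\nn,s_3\nn,c_3\oo),\\
 R_4&=(s_4\oo,s_3\oo,c_4\nn), & R_5&=(s_5\nn,s_4\nn,c_5\oo).
\end{aligned}
\]
The other rule of each closer is an exit. The \emph{base} of $R_i$ is its
edge between $s_{i-1}$ and $s_i$. The bases of $R_2,\ldots,R_5$ all point
toward $s_3$ (Figure~\ref{fig:wire}). The direction of $R_1$ plays no role
in the correctness proof, and we may reverse its list to reduce degrees.

\paragraph{Clauses.}
A clause is one ring. It consists of the ends $s_5\oo$ of its two or three
wires, in their planar order, and the new end of one more single router,
the clause's closer. The old rule of this closer is an exit.

\begin{figure}[htbp]
\centering
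\begin{tikzpicture}
 \foreach \i in {0,...,5} \node[sw] (s\i) at (2.5*\i,0) {$s_{\i}$};
 \foreach \i in {1,...,5} \node[rt] (c\i) at (2.5*\i-1.25,1.5) {$c_{\i}$};
 \node[rt] (g) at (6.25,0) {$g_A$};
 \draw[newe] (s0)--(s1); \draw[newe] (s1)--(c1); \draw[olde] (c1)--(s0);
 \draw[olde] (s1)--(s2); \draw[olde] (s2)--(c2); \draw[newe] (c2)--(s1);
 \draw[newe] (s2)--(g); \draw[fixe] (g)--(s3);
 \draw[newe] (s3)--(c3); \draw[olde] (c3)--(s2);
 \draw[olde] (s4)--(s3); \draw[olde] (s3)--(c4); \draw[newe] (c4)--(s4);
 \draw[newe] (s5)--(s4); \draw[newe] (s4)--(c5); \draw[olde] (c5)--(s5);
 \foreach \i in {1,3,5} \draw[newe] (c\i)--++(0,1);
 \foreach \i in {2,4} \draw[olde] (c\i)--++(0,1);
 \draw[olde] (5.6,-1.1)--(g); \draw[newe] (6.9,-1.1)--(g);
 \node[lab] at (6.25,-1.4) {exits lying in $A$};
 \node[lab] at (6.25,2.85) {exits lying in the parent region $\pi(A)$};
 \node[lab] at (0,-.7) {variable};
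 \node[lab] at (12.5,-.7) {clause};
\end{tikzpicture}
\caption{A wire that is the outlet of a region $A$. The inlet $g_A$ is a
fixed router. Wires that are not outlets have no inlet.}
\label{fig:wire}
\end{figure}

\paragraph{The drawing.}
The edges defined so far form the \emph{core}. Fix a plane drawing of the
incidence graph. Replace each variable by Figure~\ref{fig:var} or its
mirror image; this realizes both cyclic orders of three wires. Replace each
clause by its ring. Draw each wire along its incidence edge as a row of
triangles and chains, with all five closers on the same side. Either side
can be chosen.

Every ring now bounds a face. The other faces of the core correspond to the
faces of the incidence graph, and we call them \emph{regions}. The router
of every exit lies on the boundary of exactly one region. We say that the
exit \emph{lies in} this region.

\paragraph{Routing the exits.}
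Choose a spanning tree of the dual of the incidence graph, rooted at the
outer face. Each inner region $A$ then has a parent $\pi(A)$. The tree edge
between them corresponds to a wire, the \emph{outlet} of $A$. Distinct
regions have distinct outlets. Draw the closers of the outlet on the side
of $\pi(A)$, so that its bases border $A$.

Subdivide the base of $R_3$ in the outlet by a fixed router $g_A$, the
\emph{inlet}. We regard it as part of $R_3$ and of the core. All exits
lying in $A$ point to $g_A$. Place $d$ in the outer region and let the
exits lying there point to $d$. Within each region the added edges have a
common endpoint, so they can be drawn without crossings. Every rule is now
defined. Section~\ref{sec:spare} verifies that both tables are trees.

\paragraph{Reducing the degrees.}
An inlet has only one outgoing edge, and $d$ has none. At each of these
routers, repeatedly merge consecutive incoming edges until at most two
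remain. Closers, the routers $a$, and all routers on chains of length at
least two have degree at most three.

For $k=2$, only the terminals $z$ have degree above four. The cyclic order
at $z$ is $a\to z$, $z\to w$, $y\to z$, and then the two edges of $R_1$.
The incoming edge of $R_1$ is therefore next to another incoming edge.
Merging these two leaves $z$ with degree four.

For $k\ge3$, only $z,w,x$ have degree above three. Each lies on exactly two
rings. The rings $P_1$ and $P_2$ at $w$ have opposite orientations in the
plane. Orient the ring $R_1$ at $z$ opposite to $P_1$, and the ring $R_1$
at $x$ opposite to $P_2$. Where a clockwise and a counterclockwise ring
touch, their incoming edges are consecutive. Merging them gives degree
three.

The network is thus planar, has maximum degree $\Delta_k$, and has
$O(k|\varphi|)$ routers. Since merging does not affect acyclicity of the
unions, we argue below about the instance before the merges.

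\subsection{From a Safe Schedule to a Satisfying Assignment}

For a chain $s=(u_1,\ldots,u_\ell)$, write $\alpha(s)=t(u_1)$ and
$\omega(s)=t(u_\ell)$. By~\eqref{eq:break}, the two-cycles of $s$ are broken
exactly when $t(u_1)<\cdots<t(u_\ell)$. A ring $R$ is broken exactly when
\begin{equation}\label{eq:ring}
 \min\{\omega(s):s\oo\in R\}\ <\ \max\{\alpha(s):s\nn\in R\}.
\end{equation}
Let $t$ be a safe $k$-round schedule. Every switch $s$ has
$\omega(s)\ge\alpha(s)+k-2$, and so
\begin{equation}\label{eq:switch}
 \alpha(s)\le2,\qquad \omega(s)<k\ \Rightarrow\ \alpha(s)=1,\qquad
 \alpha(s)>1\ \Rightarrow\ \omega(s)=k.
\end{equation}
Call an occurrence \emph{selected} if its terminal $s_0$ has
$\alpha(s_0)>1$.

\paragraph{Every clause has a selected occurrence.}
By~\eqref{eq:ring}, the clause has a wire with $\omega(s_5)<k$. Apply
\eqref{eq:switch} and \eqref{eq:ring} alternately along this wire:
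\[
 \omega(s_5)<k\ \overset{R_5}{\Longrightarrow}\
 \alpha(s_4)>1\ \overset{R_4}{\Longrightarrow}\
 \omega(s_3)<k\ \overset{R_3}{\Longrightarrow}\
 \alpha(s_2)>1\ \overset{R_2}{\Longrightarrow}\
 \omega(s_1)<k.
\]
Then $\alpha(s_1)=1$, and $R_1$ gives $\alpha(s_0)>1$.

\paragraph{Selected occurrences agree.}
Suppose that the negative occurrence of a variable is selected, so that
$t(z)>1$. We show that $\alpha(x)=\alpha(y)=1$.

For $k=2$, the ring $Q_1$ requires $\min\{t(z),t(y)\}<t(w)$. Hence $t(y)=1$
and $t(w)=2$. The ring $Q_2$ then requires $t(x)=1$.

For $k\ge3$, the ring $P_1$ requires $\min\{t(z),t(w)\}<\alpha(p)\le2$, so
$t(w)=1$. The ring $P_2$ now requires $t(x)<\alpha(q)\le2$. Thus $t(x)=1$,
$\alpha(q)=2$ and $\omega(q)=k$. Finally, $P_3$ requires $\omega(y)<k$, so
$\alpha(y)=1$.

Set a variable to false exactly when its negative occurrence is selected.
Every selected occurrence is then true, and $\varphi$ is satisfied.

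\subsection{From a Satisfying Assignment to a Safe Schedule}

The update graph also has cycles that follow wires or use exits. A suitable
timing of the closers removes all of them.

\begin{lemma}[Locality]\label{lem:local}
Suppose that every wire has $t(c_3)=t(c_5)=1$ and $t(c_2),t(c_4)>1$. Then
every cycle in a union $G_j$ is a ring or a two-cycle of a chain.
\end{lemma}

\begin{proof}
Fix $j$. The \emph{pocket} of a wire consists of its inlet, if it has one,
and the routers of
\[
 s_2,s_3,c_2,c_3,c_4\quad\text{if }j=1,\qquad\qquad
 s_3,s_4,c_3,c_4,c_5\quad\text{if }j>1.
\]
In the first case, the only core edges that leave the pocket are the new
edges of $c_2$ and $c_4$. In the second case, they are the old edges of
$c_3$ and $c_5$. By assumption these edges are absent from $G_j$. A walk in
$G_j$ can therefore leave a pocket only through an exit of the same wire.

Consider a walk that takes an exit lying in a region $A$. If $A$ is the
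outer region, the walk ends at $d$. Otherwise it arrives at $g_A$, in the
pocket of the outlet of $A$. The next exit that it takes must then lie in
$\pi(A)$. Successive exits thus move toward the root of the dual tree, and
no cycle of $G_j$ contains an exit.

A cycle that meets some $s_3$ consequently stays in its pocket, and hence
in one wire. Any other cycle lies in a component of the core with all
switches $s_3$ deleted. Such a component is one variable gadget or one
clause ring, with parts of wires attached. In a wire and in each of these
components, every block of the underlying undirected graph is a single
link, a single ring, or the graph $Q_1\cup Q_2$. A link carries two edges
only inside a chain. Every cycle of $Q_1\cup Q_2$ passes through $w$ and is
determined by the edge that it takes there, so it is $Q_1$ or $Q_2$.
\end{proof}

Fix a satisfying assignment. Let each chain update in consecutive rounds,
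so that $t(u_i)=\alpha(s)+i-1$. This breaks its two-cycles, and it remains
to choose the values $\alpha$.

Put $c_1,c_3,c_5$ in round~1. Put $c_2,c_4$ and all clause closers in
round~$k$. Along each wire use
\[
 \bigl(\alpha(s_0),\ldots,\alpha(s_5)\bigr)=
 \begin{cases}
 (2,1,2,1,2,1)&\text{if its literal is true},\\
 (1,2,1,2,1,2)&\text{if its literal is false}.
 \end{cases}
\]
Each variable gadget follows one of the first two rows of
Table~\ref{tab:times}. The values at the terminals agree with those of the
wires, and all routers finish by round $k$.

\begin{table}[htbp]
\centering
\caption{Starting rounds $\alpha$ in a variable gadget. The switches $p$
and $q$ exist only for $k\ge3$.}
\label{tab:times}
\begin{tabular}{@{}lccccccc@{}}
\toprule
 & $x,y$ & $z$ & $a$ & $w$ $(k=2)$ & $w$ $(k\ge3)$ & $p$ & $q$\\
\midrule
Variable true & 2 & 1 & $k$ & 2 & 3 & 2 & 1\\
Variable false & 1 & 2 & $k$ & 2 & 1 & 2 & 2\\
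With $k+1$ rounds & 2 & 2 & $k+1$ & 3 & 3 & 3 & 2\\
\bottomrule
\end{tabular}
\end{table}

We check~\eqref{eq:ring} for every ring.
\begin{enumerate}
\item Each of $R_1,R_3,R_5$ has a closer in round~1 and a new end in
round~2.
\item Each of $R_2,R_4$ has an old end in round $k-1$ and a closer in
round~$k$. So does each clause ring, because it has a true literal.
\item For $k=2$, the routers $w$ and $a$ are in round~2. Either $z$ is in
round~1, or both $x$ and $y$ are. This breaks $Q_1$ and $Q_2$.
\item For $k\ge3$, one of $z,w$ is in round~1 and $\alpha(p)=2$, which
breaks $P_1$. The inequality for $P_2$ reads $2<3$ or $1<2$. One of $q,y$
finishes in round $k-1$, which breaks $P_3$.
\end{enumerate}
By Lemma~\ref{lem:local}, all $k$ unions are acyclic.

\subsection{One More Round Suffices for the Construction}\label{sec:spare}

Now let $\varphi$ be arbitrary. Chains again update in consecutive rounds.
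Start $s_0,\ldots,s_5$ in round~2 on every wire. Put $c_1,c_3,c_5$ in
round~1 and all other closers in round $k+1$. Use the last row of
Table~\ref{tab:times} in the variable gadgets.

Inequality~\eqref{eq:ring} reads $1<2$ for $R_1,R_3,R_5$. It reads $k<k+1$
for $R_2,R_4,P_3$ and the clause rings, and $2<3$ for $Q_1,Q_2,P_1,P_2$.
By Lemma~\ref{lem:local}, all $k+1$ unions are acyclic. The first union
contains all old edges, and the last contains all new edges. Both tables
are therefore acyclic and define spanning trees toward $d$.
Lemma~\ref{lem:union} now shows that this schedule and the one in the
preceding subsection are safe.

Every safe schedule needs at least $k$ rounds, since a clause closer must
update after some switch has finished. The optimum is thus $k$ for
satisfiable formulas and $k+1$ for all others. The instance and its
$(k+1)$-round schedule can be computed in polynomial time.
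Lemma~\ref{lem:union} gives membership in NP, which completes the proof of
Theorem~\ref{thm:hard}.

\section{Two Rounds at Degree Three}\label{sec:easy}

We now prove Theorem~\ref{thm:easy}. A two-round schedule is described by
its set $S$ of \emph{early} routers; the others are \emph{late}. We write
$G_1(S)$ and $G_2(S)$ for its unions.

Compute a plane drawing of the network in linear time~\cite{HT74}, with $d$
on the outer face. Where a link carries two opposite edges, draw them side
by side. This is a plane drawing of $H$. Every cycle, including every
two-cycle, is then clockwise or counterclockwise.

The two outgoing edges of a changing router divide its surroundings into
two sectors. The router is a \emph{saddle} if both sectors contain an
incoming edge. Otherwise, name the outgoing edges \emph{left} and
\emph{right} so that the clockwise order is: incoming edges, left edge,
right edge (Figure~\ref{fig:saddle}). If there is no incoming edge, either
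naming will do. The edge of a fixed router is neither left nor right.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}
 \node[rt] (v) at (0,0) {$v$};
 \draw[fixe] (-.4,-1.3)--(v); \draw[fixe] (.4,-1.3)--(v);
 \draw[newe] (v)--(-.9,.9); \draw[olde] (v)--(.9,.9);
 \node[lab] at (-1,1.2) {left}; \node[lab] at (1,1.2) {right};
 \node[rt] (s) at (4.5,0) {$v$};
 \draw[fixe] (4.5,1.3)--(s); \draw[fixe] (4.5,-1.3)--(s);
 \draw[olde] (s)--(3.2,0); \draw[newe] (s)--(5.8,0);
 \node[rt] (u) at (9.3,.5) {$v'$}; \node[rt] (l) at (9.3,-.5) {$v''$};
 \draw[fixe] (9.3,1.4)--(u); \draw[fixe] (9.3,-1.4)--(l);
 \draw[olde] (u)--(7.8,.05); \draw[olde] (l)--(7.8,-.05);
 \draw[newe] (u)--(10.8,.05); \draw[newe] (l)--(10.8,-.05);
\end{tikzpicture}
\caption{A router with a left and a right edge, a saddle, and the same
saddle after splitting.}
\label{fig:saddle}
\end{figure}

\subsection{Regrouping the Two Tests}

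In this subsection the drawing has no saddles.

\begin{lemma}[Orientation test]\label{lem:orient}
Let $G$ be a spanning subgraph of $H$ in which every router of $U$ keeps at
least one outgoing edge. Then $G$ is acyclic if and only if
\begin{enumerate}[label=(\roman*)]
\item every clockwise cycle of $H$ contains a right edge missing from $G$,
and
\item every counterclockwise cycle of $H$ contains a left edge missing
from $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
The conditions clearly imply acyclicity. Suppose that (i) fails for a
clockwise cycle $C$, and let $D$ be the closed disk bounded by $C$. The
destination lies on no cycle and is on the outer face, so $d\notin D$.

We claim that every router $v$ in $D$ has a successor in $D$ in the graph
$G$. If $v$ is in the interior, all its successors are in $D$ by planarity.
If $v$ is on $C$ and is fixed, its edge on $C$ belongs to $G$. The same
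holds if $C$ uses the right edge of $v$, because (i) fails. Finally, suppose
that $C$ uses the left edge of $v$. The right edge then starts on the
right-hand side of $C$, which is the interior of $D$. Both edges of $v$
therefore end in $D$, and $G$ keeps one of them.

Hence $G$ has an infinite walk inside $D$ and contains a cycle. The
argument for (ii) is the mirror image.
\end{proof}

Partition the changing routers into
\[
 X=\{v:\text{the old edge of $v$ is right}\},\qquad
 Y=\{v:\text{the old edge of $v$ is left}\}.
\]
Define a subgraph $K_X(S)$ of $H$ as follows. An early router of $X$ keeps
only its new edge, a late router of $X$ keeps only its old edge, and all
other routers keep all their edges. Define $K_Y(S)$ in the same way with
$Y$ in place of $X$. The first graph depends only on $S\cap X$, and the
second only on $S\cap Y$.

\begin{lemma}[Regrouping]\label{lem:regroup}
The graphs $G_1(S)$ and $G_2(S)$ are both acyclic if and only if $K_X(S)$
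and $K_Y(S)$ are both acyclic.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:orient} applies to all four graphs. Among the changing
routers, $G_1(S)$ omits the new edges of the late ones, and $G_2(S)$ omits
the old edges of the early ones. The routers that lose an edge are
therefore
\[
\begin{array}{lcccc}
\toprule
 & G_1(S) & G_2(S) & K_X(S) & K_Y(S)\\
\midrule
\text{right edge missing} & Y\setminus S & X\cap S & X\cap S & Y\setminus S\\
\text{left edge missing} & X\setminus S & Y\cap S & X\setminus S & Y\cap S\\
\bottomrule
\end{array}
\]
Condition~(i) depends only on the upper entry of a column, and
condition~(ii) only on the lower entry. In each row, the first two columns
contain the same two sets as the last two. Both pairs of graphs are thus
subject to the same four conditions.
\end{proof}

\begin{lemma}\label{lem:peel}
Given a drawing without saddles and prescribed rounds for some routers, one
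can find in linear time a safe two-round schedule that respects them, or
determine that none exists.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:union} and~\ref{lem:regroup}, we may choose $S\cap X$ and
$S\cap Y$ separately. Consider $K_X(S)$. Call a router \emph{free} if it
belongs to $X$ and has no prescribed round. Each free router chooses one of
its two edges. The edges of all other routers are already determined.

Mark $d$, and apply two rules for as long as possible. Mark a free router
when one of its edges ends at a marked router, and choose that edge. Mark
any other router when all its edges in $K_X(S)$ end at marked routers. With
a queue this takes linear time.

If all routers become marked, every edge of the resulting graph ends at a
router marked earlier, so the graph is acyclic. Conversely, suppose that
some choice gives an acyclic graph but some routers stay unmarked. In that
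graph, one unmarked router has no unmarked successor. One of the two rules
applies to it, a contradiction. The same procedure handles $K_Y(S)$.
\end{proof}

\subsection{Removing the Saddles}

\paragraph{Splitting.}
The outgoing edges of a saddle $v$ form a curve from $f_0(v)$ through $v$ to
$f_1(v)$. Replace it by two parallel curves, each carrying a copy of $v$
with the same old and new successors. Attach every incoming edge to the
copy on its own side (Figure~\ref{fig:saddle}). The drawing stays plane, and
neither copy is a saddle. At each successor, one incoming edge becomes two
consecutive ones, so no new saddle arises.

Give both copies the round of $v$. Every walk in a union of the split
instance projects to a walk in the original union. Every original walk
also lifts, because both copies have all outgoing edges of $v$. So one
union has an infinite walk exactly when the other does.

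Split all saddles in turn. This at most doubles the number of routers and
of edges, and takes linear time. Safe schedules of the original instance
correspond to safe schedules of the split instance in which the two copies
of each saddle share a round. Once the rounds of the saddles are known,
Lemma~\ref{lem:peel} therefore solves the problem.

\paragraph{Saddles of small degree have no choice.}
A saddle $v$ is incident with at least four edges of $H$. If it has at most
three neighbors, then $H$ contains both $v\to u$ and $u\to v$ for some $u$.
Neither tree contains both edges, so one is only old and the other is only
new. By~\eqref{eq:break}, every safe two-round schedule makes the tail of
the old edge early and the tail of the new edge late. This determines the
round of $v$.

At most $b$ saddles remain. We try all assignments of rounds to them and
apply Lemma~\ref{lem:peel} to each. The total time is $O(2^bn)$, which
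proves Theorem~\ref{thm:easy}.

\section{Consequences and Related Problems}\label{sec:cons}

\paragraph{The remaining entries of Table~\ref{tab:class}.}
Without planarity we may merge any two edges that enter the same router. In
the instance for $k=2$, do so until each changing router has at most one
incoming edge. The maximum degree is then three, and the optimum is
unchanged. Theorem~\ref{thm:easy} therefore needs planarity, unless
$\mathrm P=\mathrm{NP}$.

A network of maximum degree two is a path or an undirected cycle. On a path
the two trees coincide. On a cycle the changing routers form one chain,
whose two-cycles are the only cycles of $H$. The optimum is the length of
this chain.

\paragraph{Grids.}
The hardness result of~\cite{Foerster26} survives even when the topology is
fixed up to its size.

\begin{corollary}\label{cor:grid}
Deciding whether two rounds suffice is NP-complete for pairs of spanning
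routing trees of a square grid, even when a safe three-round schedule is
supplied.
\end{corollary}

\begin{proof}
A planar graph with $n$ vertices and maximum degree four has a subdivision
in a square grid of side $O(n)$, which can be found in polynomial
time~\cite{TT89}. Apply this to the network for $k=2$. Its chains have
length one, so each link carries a single edge of $H$ and can be subdivided
by fixed routers. Make each unused grid node a fixed router that points to
a neighbor nearer to the used nodes. These routers lie on no cycle. Both
tables now span the grid, and a schedule is safe exactly when its
restriction to the original routers is safe.
\end{proof}

\paragraph{Approximation.}
With a safe three-round schedule supplied, the best polynomial-time
approximation factor on general networks is $3/2$, unless
$\mathrm P=\mathrm{NP}$~\cite[Section~4]{Foerster26}. Grids have the same
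threshold, but planar networks of degree three do not.

\begin{corollary}
Assume $\mathrm P\ne\mathrm{NP}$. The best polynomial-time approximation
factor for the number of rounds is
\begin{enumerate}[label=(\alph*)]
\item $3/2$ on square grids, when a safe three-round schedule is supplied;
\item $1$ on planar networks of maximum degree three, when a safe
three-round schedule is supplied;
\item $4/3$ on planar networks of maximum degree three, when a safe
four-round schedule is supplied.
\end{enumerate}
\end{corollary}

\begin{proof}
A smaller factor in (a) or (c) would decide the problem in
Corollary~\ref{cor:grid} or in Theorem~\ref{thm:hard} with $k=3$. For the
upper bounds, return one round if $H$ is acyclic. In (b) and (c), next try
two rounds with Theorem~\ref{thm:easy}. If these tests fail, return the
supplied schedule. The optimum is then at least two in (a), and at least
three in (b) and (c).
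\end{proof}

\paragraph{Running time and excluded minors.}
The reduction has linear size, so it also gives a nearly tight time bound
under the Exponential Time Hypothesis (ETH).

\begin{corollary}
Fix $k\ge2$. On planar networks, the $k$-round problem can be solved in time
$2^{O(\sqrt n\log n)}$. Under ETH it cannot be solved in time
$2^{o(\sqrt n)}$, even at maximum degree $\Delta_k$. On a minor-closed class
of networks, it is NP-complete if the class contains all planar graphs, and
polynomial otherwise.
\end{corollary}

\begin{proof}
Under ETH, Planar 3-SAT has no algorithm with running time
$2^{o(\sqrt{|\varphi|})}$~\cite[Chapter~14]{Cygan15}. The hardness claims
therefore follow from Section~\ref{sec:hard}.

For the algorithms, use dynamic programming over a tree decomposition of
width $\tau$. A state consists of the rounds of the routers in a bag and
$k$ linear orders of the bag. It is feasible if it extends to rounds for
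the routers below the bag and to topological orders of the $k$ unions on
these routers and the bag. Topological orders that agree on a separator can
be interleaved, so feasible states combine. The time is
$2^{O(k\tau\log\tau)}n^{O(1)}$. Planar graphs have treewidth $O(\sqrt n)$,
and graphs that exclude a fixed planar minor have bounded
treewidth~\cite{RS86}. A decomposition of width within a constant factor of
the optimum can be computed within the same time
bound~\cite[Chapter~7]{Cygan15}.
\end{proof}

\paragraph{Earlier update constructions.}
Our clause ring and its closer are adapted from Foerster's
reduction~\cite{Foerster26}, as is the idea of supplying a schedule with one
more round. His old spine and shared head connect all gadgets; we replace
them by wires and inlets. A chain is the reversed path that underlies the
linear lower bound on the number of rounds in~\cite{LMS15}. The
survey~\cite{FSV19} describes other update models.

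\paragraph{Planar feedback sets.}
A vertex of a plane digraph is called \emph{bimodal} if its incoming edges
are consecutive, so our saddles are the non-bimodal vertices. Bai, Cao and
Xiao~\cite{BCX26} show that minimum directed feedback vertex set is
polynomial when all vertices are bimodal, and NP-complete on planar digraphs
with in- and out-degree at most two. Lokshtanov, Saurabh and
Xue~\cite{LSX26} branch on the non-bimodal vertices, as we do in
Theorem~\ref{thm:easy}. In the bimodal case, those algorithms reduce to a
single minimum feedback arc set. A two-round schedule needs two feedback arc
sets at once, with every changing router contributing to exactly one of
them. Lemma~\ref{lem:regroup} removes this coupling. Treating clockwise and
counterclockwise cycles separately is familiar from planar
flows~\cite{KNK93}, and the marking procedure is the usual feasibility test
for AND/OR precedence constraints~\cite{MSS04}.

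\paragraph{Limitations.}
The reductions use fixed routers to collect exits and to reduce degrees. We
do not determine the degree thresholds when every rule must change. The
planar gap is $k$ versus $k+1$, which leaves open whether planar networks
admit a constant-factor approximation when no schedule is supplied. Two
rounds at degree three also remain unclassified on other surfaces, such as
the torus. All results concern strong loop freedom with one prescribed
replacement per router.

\end{document}
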